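# A Strongly Polynomial Algorithm for Generalized Linear Fractional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is given that minimizes exactly the maximum of finitely many ratios of affine functions over a nonempty polyhedron on which the denominators are positive. The number of arithmetic operations and comparisons is polynomial in the numbers of variables, constraints, and ratios. For rational data, all intermediate numbers have polynomial length. A finite optimal value is returned as a specified root of a polynomial. The feasible region may be unbounded, and the infimum need not be attained. The proof uses the recent polynomial algorithm for fixed points of maps that are nonexpansive in the maximum norm. It yields, more generally, a strongly polynomial parametric search for linear inequalities whose coefficients are polynomials in one parameter.

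**Key Words.** Fractional programming, multi-ratio programming, strongly polynomial algorithms, parametric search, von Neumann model.

## 1. Introduction

This paper presents an exact algorithm for the generalized linear fractional program

$$\text{(P)}\qquad \bar\theta=\inf_{x\in S}\ \max_{1\le i\le p} f_i(x)/g_i(x),\qquad S=\{x\in R^n\mid Cx\le\gamma,\ x\ge0\}.\tag{1}$$

The functions $f_i,g_i$ are affine, $S$ is nonempty, and each $g_i$ is positive on $S$. Nothing else is assumed.

Problems of this kind go back to von Neumann's expanding economy (Ref. 1) and to rational approximation (Ref. 2). Crouzeix, Ferland, and Schaible (Ref. 3) extended Dinkelbach's procedure (Ref. 4) to several ratios. They proved linear convergence for compact $S$, and handled unbounded polyhedra through a dual program under a positivity assumption. Superlinearly convergent methods followed (Refs. 5–7), as did interior-point methods (Ref. 8). The bounds for these methods depend on the accuracy required and on the numerical data. We know of no earlier bound for (P) that is polynomial in the dimensions alone.

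We call an algorithm *strongly polynomial* if it has two properties:

- On real input, it uses only $+,-,\times,/$ and comparisons, and their number is polynomial in the number of input entries.
- On rational input, every number computed has length polynomial in the input length.

Our main result, Theorem 5.1, is that (P) has such an algorithm. The value $\bar\theta$ cannot in general be obtained by rational operations, since the minimum of $\max(x,2/x)$ on $[1,2]$ is $\sqrt2$. The algorithm therefore returns a polynomial and identifies $\bar\theta$ among its roots.

For $p=1$, the problem reduces to linear programming (Ref. 9), which OpenAI recently showed to be strongly polynomial (Ref. 10; see also Ref. 11). For $p>1$, one would like to apply Megiddo's parametric search (Ref. 12) and run a linear programming algorithm on the inequalities $f_i(x)\le\bar\theta g_i(x)$ with $\bar\theta$ left symbolic. This requires the comparisons of that algorithm to have low degree in the parameter. Strong polynomiality does not by itself give such a bound, as $k$ multiplications can produce degree $2^k$.

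We proceed in two stages. First, a system of linear inequalities is solved without access to its coefficients, from the signs and approximate logarithms of polynomially many subdeterminants. Second, this information is obtained at the unknown value $\bar\theta$. For that purpose, we bisect the logarithm of a subdeterminant, and after each step we move on to a breakpoint of the parametric system. There may be exponentially many breakpoints, but algebraic relations among them force the bisection to end after polynomially many steps.

From the work on linear programming we use only the fixed-point theorem quoted as (F1) below (Refs. 10, 13, 14). For an explicitly given matrix, our first stage gives back the theorem of Ref. 10. We claim no novelty for that case, and devices of Section 3 may have counterparts there. The contribution is the treatment of an unknown parameter, in Theorems 4.1 and 5.1. The exponents in our bounds are large, and no claim is made about practical speed.

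Section 2 collects general tools, and Section 3 treats systems with hidden coefficients. The parametric algorithm is described and analyzed in Section 4. In Section 5, it is applied to (P).

## 2. General Tools

Logarithms are to base 2, and $\|\cdot\|$ is the maximum norm. A rational number is *short* if its length is bounded by a fixed polynomial in the dimensions of the problem. Computations with short numbers are done bit by bit. We use three known results.

**(F1)** (Ref. 10; see Ref. 13, Theorem 4.1, and, for this form, Ref. 14, Lemma 4.) Let $f$ map $[-1,1]^N$ into itself and be nonexpansive for $\|\cdot\|$. Given an oracle for dyadic approximations of the values of $f$, a deterministic algorithm finds a dyadic $x$ with $\|f(x)-x\|\le2^{-k}$. Its number of bit operations is polynomial in $N$ and $k$.

**(F2)** (Ref. 15.) The following can be done in polynomial time.

(a) Given $u\in Q^r$ and a rational $\delta\in(0,1)$, find an integer $k$ with $1\le k\le2^{r^2}\delta^{-r}$ and $v\in Z^r$ such that $\|ku-v\|\le\delta$.

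(b) Given a rational lattice of rank $r$, find a basis $b_1,\dots,b_r$ such that $\|b_j\|_2\le2^r\|w\|_2$ whenever the lattice vector $w$ has a nonzero coefficient on $b_j$.

**(F3)** (Ref. 16.) By an *algebraic number* we mean a real root of a nonzero polynomial whose coefficients have been computed. It is specified by that polynomial and the signs of its derivatives at the root. The following tasks have strongly polynomial algorithms:

- computing determinants and resultants of polynomials in a bounded number of variables;
- listing the real roots of a polynomial as algebraic numbers;
- finding the sign of a polynomial in at most three variables at given algebraic numbers.

We begin with a quantitative form of a principle behind logarithmic limit sets (Ref. 17): algebraically dependent numbers have almost linearly dependent logarithms. Fix an integer $d\ge2$ and a real vector $X$ with at most $d$ entries. A positive number is *$d$-simple* if it equals $|A(X)/B(X)|$, where $A,B$ are integer polynomials of degree at most $d$, each with absolute values of coefficients summing to at most $2^d$. Put

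$$r=d+2,\qquad D=2(4rd)^{d+1}.\tag{2}$$

**Proposition 2.1.** If $\rho_1,\dots,\rho_r$ are $d$-simple, there is a nonzero $n\in Z^r$ such that

$$\|n\|<D,\qquad \Big|\sum_j n_j\log\rho_j\Big|\le r\log D.$$

**Proof.** Let $\rho_j=|A_j(X)/B_j(X)|$. Consider the $D^r$ polynomials

$$E_\nu=\prod_j A_j^{\nu_j}B_j^{D-\nu_j},\qquad \nu\in\{1,\dots,D\}^r.$$

The sum over any set of indices $\nu$ has degree at most $rdD$. Its coefficients have absolute value at most $D^r2^{rdD}\le2^{2rdD}$. Hence there are at most $2^{(4rdD)^{d+1}}$ such sums, which is less than $2^{D^r}$.

Two different sets therefore have the same sum. This gives an identity $\sum\pm E_\nu=0$ over a nonempty set of indices. No term vanishes at $X$, so the two terms of largest absolute value, with indices $\nu$ and $\nu'$, differ by a factor of at most $D^r$. Take $n=\nu-\nu'$. □

The next statement plays the part that a lemma of Goemans plays in Radzik's analysis of single-ratio problems (Ref. 18).

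**Corollary 2.1.** Let $u_1,u_2,\dots$ be positive numbers with $u_{k+1}\le u_k/2$. Suppose that, for each $k$, there are an integer $j_k\in[1,d]$ and a $d$-simple $\rho_k$ with $|j_ku_k-\log\rho_k|\le d$. Then the number of terms exceeding 1 is bounded by a polynomial in $d$.

**Proof.** Let $t=\lceil\log(4dD)\rceil$. We may assume that there are at least $rt$ terms. Proposition 2.1, applied to $\rho_t,\rho_{2t},\dots,\rho_{rt}$, gives

$$\Big|\sum_i n_i\,j_{it}\,u_{it}\Big|\le r\log D+rdD\le2rdD.$$

Let $i$ be the first index with $n_i\ne0$. Its term has absolute value at least $u_{it}$, while the later terms add up to at most $u_{it}/2$ in absolute value. Thus $u_{rt}\le u_{it}\le4rdD$, and at most $rt+\log(4rdD)$ terms exceed 1. □

We also need the rounding procedure of Frank and Tardos (Ref. 19) for a real vector that is known only through sign tests. Their proof applies, and we include it.

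**Proposition 2.2.** Let $w\in R^r$, and let $\Lambda$ be a positive integer. Suppose that the sign of $n^Tw$ can be requested for $n\in Z^r$. Then one can find $\tilde w\in Z^r$ such that

$$\operatorname{sign}n^T\tilde w=\operatorname{sign}n^Tw\qquad\text{for all } n\in Z^r \text{ with } \|n\|_1\le\Lambda.$$

The number of bit operations, including those needed to write the requests, is polynomial in $r$ and $\log\Lambda$.

**Proof.** If $w=0$, return 0. Otherwise let $\delta=1/(4\Lambda)$ and $Q=2^{r^2}\delta^{-r}$. Approximate $w/\|w\|$ within $\delta/Q$ by bisection, and apply (F2)(a). We obtain $k\le Q$ and $v\in Z^r$ such that

$$w'=kw-\|w\|v\quad\text{satisfies}\quad\|w'\|\le\|w\|/(2\Lambda).$$

We have $w'_i=0$ whenever $w_i\in\{0,\pm\|w\|\}$, so $w'$ has smaller support than $w$. For $\|n\|_1\le\Lambda$, the sign of $n^Tw$ is that of $n^Tv$ if $n^Tv\ne0$, and that of $n^Tw'$ otherwise.

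The entries of $w'$ are integer combinations of those of $w$, so $\tilde w'$ can be found recursively. Return $\tilde w=(\Lambda\|\tilde w'\|+1)v+\tilde w'$. There are at most $r$ levels, and each adds $O(\log(\Lambda Q))$ bits to the numbers involved. □

When $w_1=1$, we have $\tilde w_1>0$, and we divide $\tilde w$ by this entry.

Finally, we restate (F1) as a search with signs. Sign oracles of this type occur in the work surrounding Ref. 10; see Ref. 20.

**Proposition 2.3.** Let $R\ge2$ be a power of two. There is an algorithm, polynomial in $N$ and $\log R$, which submits dyadic points $x\in[-R,R]^N$, receives for each an arbitrary answer $\sigma\in\{-1,1\}^N$, and returns a sign vector. It has the following property.

Let $e\in\{-1,1\}^N$ and $\|a\|\le R/4$, and put $\varphi(x)=\max_v(a_v-e_vx_v)$. Suppose that every answer satisfies

$$\sigma_v=e_v\qquad\text{whenever}\qquad a_v-e_vx_v\ge\varphi(x)-2.\tag{3}$$

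Then the algorithm returns $e$.

**Proof.** Let $x^k$ be the $k$th point and $\sigma^k$ its answer. Let $y^k$ be the coordinatewise projection of $x^k+\sigma^k$ on the box

$$\{y\mid\|y-y^j\|\le\|x^k-x^j\|\text{ for all }j<k\}.$$

By induction, $x^j\mapsto y^j$ is nonexpansive for $j<k$. The intervals that define the box in any one coordinate therefore meet pairwise, and the box is nonempty. Let $f(x^k)$ be $y^k$ with each coordinate truncated to $[-R,R]$.

Finitely many such values extend to a nonexpansive map of the cube into itself: in coordinate $v$, truncate $\min_j[f_v(x^j)+\|x-x^j\|]$. Hence we may run (F1), rescaled to this cube and with accuracy $1/2$, whatever the answers are. It stops in polynomial time at a point $x$. Submit $x$ as well. The extension can be chosen to include this last value, so $\|f(x)-x\|\le1/2$. Return the signs of the coordinates of $x$.

Now assume (3). Then $\varphi(x^k+\sigma^k)\le\varphi(x^k)-1$. We show by induction that

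$$\varphi(y^k)\le\varphi(x^k)-1.\tag{4}$$

The number $e_vy^k_v$ is at least the smallest of $e_v(x^k_v+\sigma^k_v)$ and the numbers $e_vy^j_v+\|x^k-x^j\|$, $j<k$. Since $\varphi$ is 1-Lipschitz, each of these is at least $a_v-\varphi(x^k)+1$. This proves (4).

At the final point $x$, let $v$ attain $\varphi(x)$. By (4), $e_vf_v(x)\ge\min(e_vx_v+1,R)$, which forces $e_vx_v\ge R-1/2$. Thus $\varphi(x)\le1/2-3R/4$. For every index $w$, we conclude that

$$e_wx_w\ge a_w-\varphi(x)\ge(R-1)/2>0.\qquad\square$$

## 3. Systems with Hidden Coefficients

Let $M$ be a real $m\times N$ matrix of rank $m$, where $1\le m<N$. For a set $J$ of $m$ columns, let $\Delta_J$ be the corresponding determinant, and call $J$ a *basis* if $\Delta_J\ne0$. Put

$$K=4N^2,\qquad\eta=2^{1-K}.$$

One basis $J_0$ is known. Otherwise, $M$ is accessible only through the following two oracles.

**(O1)** Given $J$, the oracle reports the sign of $\Delta_J$. If $\Delta_J\ne0$, it also fixes, without disclosing it, a real number $\lambda_J$ within $2^{-2K}$ of $\log|\Delta_J|$.

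**(O2)** Given short integers $n_0$ and $n_J$, for bases $J$ already submitted, the oracle reports the sign of $n_0+\sum n_J\lambda_J$.

All bounds in this section depend on $N$ alone. The numbers $\lambda_J$ may be arbitrarily large, so we first replace them by short numbers.

**Proposition 3.1.** There are a short integer $R_0$ and a procedure that treats bases one at a time, in phases. Given a basis $J$, the procedure does one of two things in polynomial time:

- it assigns to $J$ a short rational *surrogate* $s_J$, with $|s_J|\le R_0$;
- it ends the phase and discards all surrogates.

At most $N^2+1$ phases are ended. The surrogates of any one phase satisfy

$$\sum n_J\log|\Delta_J|\le t\quad\Longrightarrow\quad\sum n_Js_J\le t+\eta\tag{5}$$

for all integers $n_J$ with $\sum|n_J|\le2N$ and all real $t$ with $|t|\le NK$.

**Proof.** Let $X$ consist of the entries of $M$, and let $d=N^2$. Every nonzero $|\Delta_J|$ is $d$-simple. Take $r,D$ from (2), and put $D_1=2rD$ and $D_2=4^rD_1$.

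We keep a list $\mu_1,\dots,\mu_k$ of some of the numbers $\lambda_J$. It is initially empty, and we shall see that $k<r$ throughout. Call $\lambda$ *$E$-dependent* if there are integers $c_0\ne0,c_1,\dots,c_k$ with

$$|c_j|\le E\quad(0\le j\le k),\qquad\Big|c_0\lambda-\sum_{j\ge1}c_j\mu_j\Big|\le E.\tag{6}$$

Given $\lambda=\lambda_J$, apply Proposition 2.2 to $(1,\lambda,\mu)$ with $\Lambda=(r+1)D_2$, obtaining $(1,\lambda',\mu')$. For $E=D_1$ and $E=D_2$, the solutions of (6) are the same for $(\lambda',\mu')$ as for $(\lambda,\mu)$. Apply (F2)(b) to the lattice of vectors

$$\Big(c_0,\dots,c_k,\ c_0\lambda'-\sum_{j\ge1}c_j\mu'_j\Big),\qquad c\in Z^{k+1}.$$

If $\lambda$ is $D_1$-dependent, the corresponding lattice vector has a nonzero coefficient on some basis vector with $c_0\ne0$. That basis vector solves (6) with $E=D_2$.

If no basis vector solves (6) with $E=D_2$, append $\lambda$ to the list and end the phase. Thus no member of the list is $D_1$-dependent on its predecessors. If the list reached $r$ members, Proposition 2.1 would give a nonzero $n$ with $\|n\|<D$ and

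$$\Big|\sum n_j\mu_j\Big|\le r\log D+rD\le D_1.$$

The last member with $n_j\ne0$ would then be $D_1$-dependent on its predecessors. Hence at most $r-1=N^2+1$ phases are ended.

If a solution of (6) with $E=D_2$ is found, use bisection to find a multiple $t_J$ of $2^{-2K}$ within $2^{-2K}$ of $\lambda-\sum(c_j/c_0)\mu_j$. Put

$$L_J(y)=t_J+\sum_j(c_j/c_0)y_j.$$

Then $L_J(\mu)$ is within $2^{1-2K}$ of $\log|\Delta_J|$. Define $s_J=L_J(\tilde\mu)$. Here $(1,\tilde\mu)$ is computed once per phase from $(1,\mu)$ by Proposition 2.2, with

$$\Lambda=2^{2K}D_2^{2N}\,[\,2N(r+1)D_2+NK+1\,].$$

All these numbers are short, which gives $R_0$.

Assume the left side of (5). Then $\sum n_JL_J(\mu)\le t'$ for a multiple $t'$ of $2^{-2K}$ with

$$t\le t'\le t+(4N+1)2^{-2K}\le t+\eta.$$

After denominators are cleared, this is an integer inequality in $(1,\mu)$ whose coefficient vector has 1-norm at most $\Lambda$. It therefore holds for $(1,\tilde\mu)$. □

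The surrogates need not come from the minors of any matrix. Nevertheless, nonnegative solutions of the true equations have approximate counterparts for the surrogates.

**Proposition 3.2.** Let $z\in R^N$, $z\ge0$, satisfy finitely many equations of the form

$$\sum_v\pm|\Delta_{J(v)}|\,z_v=0.$$

In each equation, $v$ runs over a set of distinct indices, and all the bases $J(v)$ have surrogates from the same phase. Put $R_1=N(2R_0+K+1)$. Then there are numbers $a_v\in[-R_1,R_1]$, for $v$ in the support of $z$, such that each equation gives

$$\Big|\sum_v\pm2^{s_{J(v)}+a_v}\Big|\le N\eta\,\max_v2^{s_{J(v)}+a_v}.\tag{7}$$

In (7), indices outside the support are omitted, and an empty maximum is zero.

**Proof.** For each equation and each ordered pair $v\ne w$ of its indices in the support, let

$$\delta=\log\frac{|\Delta_{J(v)}|z_v}{|\Delta_{J(w)}|z_w}.$$

If $\delta\le K$, impose the constraint

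$$a_v-a_w\le\max(\delta,-K)+\eta-s_{J(v)}+s_{J(w)}.\tag{8}$$

These are difference constraints. Consider a simple cycle of them, which has at most $N$ arcs. The coordinates of $z$ cancel along it, so

$$\sum\big(\log|\Delta_{J(v)}|-\log|\Delta_{J(w)}|\big)=\sum\delta\le\sum\max(\delta,-K).$$

The last sum lies in $[-NK,NK]$. By (5), the right sides of (8) have a nonnegative sum along the cycle. Shortest-path distances therefore solve (8), with $|a_v|\le R_1$.

Now fix an equation with a nonzero term, and let $w$ index its largest term in absolute value. Divide both the true sum and the surrogate sum by the absolute values of their terms with index $w$, and compare the terms with index $v$. They have the same sign.

If $\delta\ge-K$, then (8) was imposed in both directions, and the two terms differ by at most $2^\eta-1\le\eta$. If $\delta<-K$, both have absolute value at most $2^{1-K}=\eta$, so again they differ by at most $\eta$. The true sum is zero, and (7) follows. □

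Let $\Sigma(M)$ be the set of indices $v$ for which $Mz=0$ has a solution $z\ge0$ with $z_v>0$. The sign rule in the next proof is in the spirit of Chubanov's rescaling step (Ref. 21).

**Theorem 3.1.** The set $\Sigma(M)$ can be found with a number of calls to (O1), (O2) and of bit operations that is polynomial in $N$.

**Proof.** Let $R$ be the least power of two with $R\ge4R_1$. Run the algorithm of Proposition 2.3, taking surrogates from Proposition 3.1 and starting again whenever a phase ends. A submitted point $x$ is answered in two steps.

(a) *Choice of a basis.* Put $V(J)=s_J+\sum_{v\in J}x_v$. Start at $J_0$, and examine all bases $J-u+v$ that differ from the current basis by one exchange. Move to the best one as long as this raises $V$ by more than $N^2$.

To bound the number of moves, let $J_0,\dots,J_t$ be visited, and let $i<t$. The quotient $\Delta_{J_t}/\Delta_{J_i}$ is, up to sign, a minor of order $k<N$ of $M_{J_i}^{-1}M$. Expanding it, we find a bijection $\pi$ from $J_i\setminus J_t$ to $J_t\setminus J_i$ such that

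$$|\Delta_{J_t}/\Delta_{J_i}|\le k!\prod_u|\Delta_{J_i-u+\pi(u)}/\Delta_{J_i}|.$$

All bases in this inequality have been examined. Hence (5) gives

$$V(J_t)-V(J_i)\le\log k!+\eta+k[V(J_{i+1})-V(J_i)]\le N[V(J_{i+1})-V(J_i)].$$

Each move thus reduces $V(J_t)-V(J_i)$ by the factor $1-1/N$ or more. It follows that $t\le1+N\ln(2R_0+2NR)$.

(b) *Choice of the signs.* Let $J$ be the final basis, $H$ its complement, and $T=-M_J^{-1}M_H$. By Cramer's rule, $|T_{uv}|=|\Delta_{J-u+v}/\Delta_J|$, and the sign of $T_{uv}$ is known from (O1). Put

$$\hat T_{uv}=\operatorname{sign}(T_{uv})\,2^{V(J-u+v)-V(J)},$$

with $\hat T_{uv}=0$ if $T_{uv}=0$. Then $|\hat T_{uv}|\le2^{N^2}$. Compute a matrix $U$ of short rationals within $\eta$ of $\hat T$ in every entry. Answer $\sigma_v=1$ if the system

$$\xi\in[0,1]^N,\qquad\|\xi_J-U\xi_H\|\le1/(32N),\qquad\xi_v\ge1/4\tag{9}$$

is feasible, and $\sigma_v=-1$ otherwise. The data of (9) are short, so the ellipsoid method decides this in polynomial time.

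It remains to verify (3) for the last phase. Let $e_v=1$ on $\Sigma(M)$ and $e_v=-1$ elsewhere. By Tucker's theorem (Ref. 22), there are a vector $z\ge0$ in the kernel of $M$ with support $\Sigma(M)$ and a vector $y\ge0$ in the row space with the complementary support. For every basis used in (b),

$$z_J=Tz_H,\qquad y_H=-T^Ty_J.$$

Multiplied by $|\Delta_J|$, these equations have the form required in Proposition 3.2. Apply that proposition once to $z$ and once to $y$, each time with the equations of all bases used in (b) during the phase. Since the supports are complementary, this defines one vector $a\in R^N$ with $\|a\|\le R/4$. Define $\varphi$ as in Proposition 2.3.

For a submitted point $x$, let

$$\hat z_v=2^{a_v-x_v-\varphi(x)}\quad(e_v=1),\qquad\hat y_v=2^{a_v+x_v-\varphi(x)}\quad(e_v=-1),$$

with all other coordinates zero. Both vectors lie in $[0,1]^N$. Rescaling (7), and then replacing $\hat T$ by $U$, we obtain

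$$\|\hat z_J-U\hat z_H\|,\ \ \|\hat y_H+U^T\hat y_J\|\ \le\ N\eta2^{N^2}+N\eta\ \le\ 1/(32N).$$

Suppose that $a_v-e_vx_v\ge\varphi(x)-2$. If $e_v=1$, then $\hat z$ solves (9), so $\sigma_v=1$. If $e_v=-1$, then $\hat y_v\ge1/4$, and a solution of (9) would give

$$1/16\le\hat y^T\xi=\hat y_J^T(\xi_J-U\xi_H)+\xi_H^T(\hat y_H+U^T\hat y_J)\le1/32.$$

Hence $\sigma_v=-1$. Condition (3) holds, and the algorithm returns $e$. □

## 4. Description and Analysis of the Algorithm

Let the entries of a matrix $G(\theta)$ and a vector $h(\theta)$ be real polynomials in $\theta$. The input is the full list of their coefficients. By Farkas' lemma, exactly one of the systems

$$G(\theta)x\le h(\theta),\qquad x\ge0,\tag{10}$$

$$-G(\theta)^Ty\le0,\qquad h(\theta)^Ty\le-1,\qquad y\ge0\tag{11}$$

is feasible for each $\theta$.

A *certificate* is one of these systems together with a choice of basic columns, after slack variables have been added. It is *valid* at $\theta$ if the basis matrix is nonsingular there and the basic solution is nonnegative. The *polynomials* of a certificate are the basis determinant and the numerators in Cramer's rule, omitting those that vanish identically. Validity is constant on every interval in which none of them has a root. A *breakpoint* is a real root of a polynomial of some certificate.

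Consider any system $\hat Gx\le\hat h$, $x\ge0$, obtained from (10) or (11) by adding the reverses of some of its inequalities, sign constraints included. The maximal minors of $[\hat G,I,-\hat h]$ are polynomials in $\theta$, which we call *admissible*.

**Proposition 4.1.** Let $\theta_0\in R$. Suppose that (O1) and (O2) are available for the values of admissible polynomials at $\theta_0$, with logarithms accurate to $2^{-\kappa}$ for a suitable polynomial bound $\kappa$. Then a certificate valid at $\theta_0$ can be found with polynomially many oracle calls and bit operations.

**Proof.** The system $\hat Gx\le\hat h$, $x\ge0$ is feasible if and only if the last index belongs to $\Sigma([\hat G,I,-\hat h])$. The slack columns form a known basis, so Theorem 3.1 decides this.

First determine which of (10), (11) is feasible. Then go through its variables, slacks included, and force each to zero if the system stays feasible. Every remaining variable is positive throughout the resulting face. That face contains a vertex, so the remaining columns are linearly independent.

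Starting from the slack basis, bring these columns in one at a time, each time removing a column that is not among them. Oracle (O1) identifies a possible exchange. The final basis is feasible. □

We first apply this when the parameter is known.

**Proposition 4.2.** Let $\alpha$ be an algebraic number. Certificates of the following kinds can be found in strongly polynomial time:

(a) one valid at $\alpha$;

(b) for either sign, one valid at $\alpha\pm\varepsilon$ for all small $\varepsilon>0$;

(c) for either sign, one valid at $\pm1/\varepsilon$ for all small $\varepsilon>0$.

**Proof.** We implement the two oracles of Proposition 4.1.

*Oracle (O1).* At each of the points in question, an admissible polynomial either vanishes or has the value $\zeta\varepsilon^{-k}(1+o(1))$. Here $k$ is an integer, with $k=0$ in case (a). The number $\zeta\ne0$ is, up to sign, a Taylor coefficient at $\alpha$ or the leading coefficient. By (F3), we can find $k$ and the sign of $\zeta$.

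A resultant gives a nonzero polynomial $\sum c_iY^i$, of some degree $\delta$, with root $\zeta$. The two terms $c_i\zeta^i$ of largest absolute value differ by a factor of at most $\delta$. If their indices are $i$ and $i+j$, with $j\ge1$, then

$$\big|\,j\log|\zeta|-\log\rho\,\big|\le\log\delta,\qquad\rho=|c_i/c_{i+j}|.\tag{12}$$

Sign tests find such indices. Bisection then approximates $|\zeta|^j/\rho\in[1/\delta,\delta]$ to any polynomial number of digits. We thus obtain

$$\lambda=(\log\rho)/j+t+k\omega,\qquad\omega=\log(1/\varepsilon),\tag{13}$$

where the first two terms are within $2^{-\kappa-1}$ of $\log|\zeta|$. The number $t$ is short, and its denominator is a power of two fixed in advance.

*Oracle (O2).* If the coefficient of $\omega$ in a combination of numbers (13) is nonzero, report its sign. Otherwise, clear denominators to get $e_0+\sum e_i\log\rho_i$ with short integers $e_i$. Compare $2^{e_0}\prod\rho_i^{e_i}$ with 1, computing the powers by repeated squaring.

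Every finite set of these answers is correct for all sufficiently small real $\varepsilon$. So the procedure of Proposition 4.1 stops within its bound, and its output is valid for all such $\varepsilon$.

*Length of the numbers.* For rational input of length $L$, only the powers need attention. Fix a polynomial bound $B$ such that $2^B$ exceeds the number of terms in a call to (O2), the numbers $|t|$ above, and all multipliers after denominators are cleared. This bound depends only on the dimensions.

When (13) is formed, square the number 2 at most $B$ times, stopping as soon as the result exceeds $\max(\rho,1/\rho)$. If this happens, binary search gives $\lfloor\log\rho\rfloor$, and bisection gives the leading digits of $\rho$. In that case, absorb an approximation of $(\log\rho)/j$ into $t$. A few extra digits in $t$ keep the total error within the stated bound.

If no $\rho_i$ survives in a call to (O2), only the sign of a short integer is needed. If some $\rho_i$ survives, then $|\log\rho_i|\ge2^B$. Since $\rho_i$ has length polynomial in $L$, the number $2^B$ is then polynomial in $L$. All exponents are $2^{O(B)}$, so all powers have length polynomial in $L$. □

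Now let $\theta^*$ be an unknown real number. We assume a *comparison oracle* which, given an algebraic number $\alpha$, tells whether $\theta^*$ is less than, equal to, or greater than $\alpha$. We seek a certificate valid at $\theta^*$.

The algorithm uses a subroutine $\operatorname{Cut}(\alpha)$, where $\alpha$ is algebraic or $\pm\infty$. If $\theta^*=\alpha$, Proposition 4.2(a) gives the desired certificate, and the whole algorithm stops. Suppose that $\theta^*<\alpha$; the other case is symmetric. Compute a certificate valid immediately to the left of $\alpha$. Let $c$ be the largest root below $\alpha$ of its polynomials, or $-\infty$ if there is none. The certificate is valid on $(c,\alpha)$. Compare $\theta^*$ with $c$:

- If $\theta^*>c$, stop with this certificate.
- If $\theta^*=c$, stop with the certificate of Proposition 4.2(a).
- If $\theta^*<c$, return $c$.

Thus $\operatorname{Cut}(\alpha)$ either solves the problem or returns a breakpoint strictly between $\alpha$ and $\theta^*$. We keep breakpoints $a<\theta^*<b$. To *cut at* $\alpha\in[a,b]$ means to call $\operatorname{Cut}(\alpha)$ and let the result replace the endpoint on its side of $\theta^*$.

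**Step 1.** Let $a=\operatorname{Cut}(-\infty)$ and $b=\operatorname{Cut}(+\infty)$. Start the procedure of Proposition 4.1 for $\theta_0=\theta^*$.

**Step 2.** Continue that procedure, answering (O2) as in Proposition 4.2. If it returns a certificate, stop. If it calls (O1) for a polynomial $\Delta$, go to Step 5 when $\Delta$ is constant, and to Step 3 otherwise.

**Step 3.** While $\Delta$ or its derivative has a root in $[a,b]$, cut at that root.

**Step 4.** While the larger of $|\Delta(a)|,|\Delta(b)|$ exceeds $1+2^{-\kappa-2}$ times the smaller, cut at the point $\alpha\in(a,b)$ for which

$$\Delta(\alpha)^2=\Delta(a)\Delta(b).\tag{14}$$

**Step 5.** Answer (O1) with the sign of $\Delta(a)$ and, if it is nonzero, with the expression (13) for $\Delta(a)$. Return to Step 2.

**Theorem 4.1.** Given a comparison oracle for $\theta^*$, the algorithm finds a certificate valid at $\theta^*$. It is strongly polynomial and makes polynomially many comparisons with $\theta^*$.

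**Proof.** Each cut in Step 3 removes a root from $[a,b]$, so there are fewer than $2\deg\Delta$ such cuts. Afterwards, $\Delta$ is strictly monotone and of constant sign on $[a,b]$. Hence (14) has exactly one solution there. When Step 4 ends, $\Delta(a)$ and $\Delta(\theta^*)$ have the same sign, and their logarithms in absolute value differ by at most $2^{-\kappa-1}$. The answers of Step 5 are therefore correct, and so is the certificate.

We next bound the number of cuts in Step 4. By (14) and monotonicity, each cut at least halves

$$u=\big|\log|\Delta(a)|-\log|\Delta(b)|\big|.$$

The endpoint $a$ is a root of a polynomial $\Gamma$ of some certificate. Hence $\Delta(a)$ is a root of the resultant, with respect to $\theta$, of $\Gamma(\theta)$ and $Y-\Delta(\theta)$, both taken with their actual degrees. This resultant is a nonzero polynomial in $Y$. Its coefficients are integer polynomials in the input, whose degrees and coefficient lengths are polynomially bounded in the dimensions. The same holds for $b$. These bounds do not depend on how many cuts have been made.

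By (12), there are polynomially bounded positive integers $j,j'$ and quotients $\rho,\rho'$ of such coefficients for which

$$j\log|\Delta(a)|-\log\rho\qquad\text{and}\qquad j'\log|\Delta(b)|-\log\rho'$$

are polynomially bounded. Consequently, for a polynomial bound $d$, we have $jj'\le d$ and

$$|jj'u-\log\rho''|\le d,$$

where $\rho''=(\rho^{j'}/\rho'^{\,j})^{\pm1}$ is $d$-simple with respect to the input. By Corollary 2.1, $u\le1$ after polynomially many cuts. Step 4 ends after at most $\kappa+3$ further cuts.

The solution of (14) is found by (F3). Two resultants eliminate $a$ and $b$, giving a polynomial in $\alpha$ that is nonzero because $\Delta$ is not constant. Sign tests in three variables select the root. By Propositions 4.1 and 4.2, the total number of operations is polynomial.

Finally, every algebraic number used is a breakpoint, a root of an admissible polynomial or its derivative, or a solution of (14) for two breakpoints. Its defining polynomial is obtained from the input by a bounded number of nested determinant computations. Lengths therefore do not accumulate from one cut to the next. The powers in (O2) are controlled as in Proposition 4.2. □

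## 5. Fractional Case

Theorem 4.1 requires no monotonicity in $\theta$. When feasibility is monotone, the algorithm can answer the comparisons itself.

**Proposition 5.1.** Suppose that there is $\bar\theta\in[-\infty,+\infty]$ such that (10) is feasible for $\theta>\bar\theta$ and infeasible for $\theta<\bar\theta$. Then $\bar\theta$ can be determined in strongly polynomial time. If it is finite, one obtains a certificate valid at $\bar\theta$, and $\bar\theta$ is specified as a root of one of its polynomials.

**Proof.** Proposition 4.2(c) detects the cases $\bar\theta=\pm\infty$. Assume that $\bar\theta$ is finite, and let $\alpha$ be algebraic. We have $\bar\theta<\alpha$ exactly when (10) is feasible immediately to the left of $\alpha$. We have $\bar\theta>\alpha$ exactly when (10) is infeasible immediately to the right. Proposition 4.2(b) is thus a strongly polynomial comparison oracle, and Theorem 4.1 gives a certificate valid at $\bar\theta$.

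One of its polynomials must vanish at $\bar\theta$. Otherwise, the certificate would be valid on both sides of $\bar\theta$, which is impossible. Comparing $\bar\theta$ with the roots of these polynomials identifies it. □

We can now prove the main result.

**Theorem 5.1.** In (P), let $f_i,g_i$ be affine, let $S$ be nonempty, and let every $g_i$ be positive on $S$. There is a deterministic strongly polynomial algorithm which does the following.

(a) It decides whether $\bar\theta=-\infty$.

(b) If $\bar\theta$ is finite, it specifies $\bar\theta$ as a root of a nonzero polynomial of degree at most $\min(p,n+1)$, whose coefficients it computes.

(c) It decides whether the infimum is attained. If so, it returns an optimal solution, each coordinate being a computed rational function evaluated at $\bar\theta$.

**Proof.** Take for (10) the system

$$f_i(x)-\theta g_i(x)\le0\quad(i=1,\dots,p),\qquad Cx\le\gamma,\qquad x\ge0.$$

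Since the denominators are positive on $S$, its solutions are the points of $S$ with objective value at most $\theta$. Hence Proposition 5.1 applies.

In the augmented matrix of (10), the parameter occurs linearly, and only in $p$ rows and $n+1$ columns. For (11), the same is true with rows and columns exchanged. This gives the degree bound.

If the certificate at $\bar\theta$ belongs to (10), its basic solution is optimal for (P) and is given by Cramer's rule. If it belongs to (11), no point of $S$ has the value $\bar\theta$. □

**Corollary 5.1.** The following quantities can be determined exactly, in the sense of Proposition 5.1, in strongly polynomial time:

(a) for nonnegative matrices $A,B$, the von Neumann expansion rate

$$\sup\Big\{\theta\ \Big|\ Bx\ge\theta Ax\text{ for some }x\ge0\text{ with }\sum_jx_j=1\Big\};$$

(b) for numbers $t_k$ and vectors $u_k,v_k$, $k=1,\dots,q$, the error of best discrete rational approximation

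$$\inf_{x,y}\Big\{\max_k\big|t_k-u_k^Tx/v_k^Ty\big|\ \Big|\ v_k^Ty>0\text{ for all }k\Big\},$$

provided that some $y$ satisfies the constraints.

**Proof.** For (a), replace $\theta$ by $-\theta$ and use Proposition 5.1. For (b), scale $(x,y)$ so that $v_k^Ty\ge1$ for all $k$, and write the variables as differences of nonnegative ones. This is a program (P) with $2q$ ratios. □

Theorem 5.1 uses neither the compactness assumption nor the assumption of positive denominator coefficients made in Ref. 3. The following example, taken from that paper, shows the form of the output when no optimal solution exists.

**Example 5.1.** Minimize $1/(x+1)$ subject to $x\ge1$. System (10) consists of $-\theta x\le\theta-1$ and $-x\le-1$, with $x\ge0$. System (11) is

$$\theta y_1+y_2\le0,\qquad(\theta-1)y_1-y_2\le-1,\qquad y\ge0.$$

Take $y_1$ and the first slack variable as basic. Their values are $1/(1-\theta)$ and $-\theta/(1-\theta)$, so this certificate is valid exactly for $\theta\le0$. The numerator of the slack variable vanishes at $\bar\theta=0$. Since the certificate belongs to (11), it also proves that the infimum is not attained.

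## References

1. VON NEUMANN, J., *A Model of General Economic Equilibrium*, Review of Economic Studies, Vol. 13, pp. 1–9, 1945.
2. BARRODALE, I., POWELL, M. J. D., and ROBERTS, F. D. K., *The Differential Correction Algorithm for Rational $\ell_\infty$-Approximation*, SIAM Journal on Numerical Analysis, Vol. 9, pp. 493–504, 1972.
3. CROUZEIX, J. P., FERLAND, J. A., and SCHAIBLE, S., *An Algorithm for Generalized Fractional Programs*, Journal of Optimization Theory and Applications, Vol. 47, pp. 35–49, 1985.
4. DINKELBACH, W., *On Nonlinear Fractional Programming*, Management Science, Vol. 13, pp. 492–498, 1967.
5. CROUZEIX, J. P., FERLAND, J. A., and SCHAIBLE, S., *A Note on an Algorithm for Generalized Fractional Programs*, Journal of Optimization Theory and Applications, Vol. 50, pp. 183–187, 1986.
6. BARROS, A. I., FRENK, J. B. G., SCHAIBLE, S., and ZHANG, S., *A New Algorithm for Generalized Fractional Programs*, Mathematical Programming, Vol. 72, pp. 147–175, 1996.
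7. GUGAT, M., *A Fast Algorithm for a Class of Generalized Fractional Programs*, Management Science, Vol. 42, pp. 1493–1499, 1996.
8. NESTEROV, Y. E., and NEMIROVSKII, A. S., *An Interior-Point Method for Generalized Linear-Fractional Programming*, Mathematical Programming, Vol. 69, pp. 177–204, 1995.
9. CHARNES, A., and COOPER, W. W., *Programming with Linear Fractional Functionals*, Naval Research Logistics Quarterly, Vol. 9, pp. 181–186, 1962.
10. OPENAI, *Strongly Polynomial Linear Programming*, Preprint, 2026.
11. *Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations*, arXiv:2612.15390, 2026.
12. MEGIDDO, N., *Combinatorial Optimization with Rational Objective Functions*, Mathematics of Operations Research, Vol. 4, pp. 414–424, 1979.
13. FEARNLEY, J., *How OpenAI Solved the $L_\infty$-Norm Contraction Problem in Polynomial Time*, arXiv:2612.02217, 2026.
14. LU, T., XIAO, H., and FANG, Q., *A Polynomial Algorithm for Stochastic Mean-Payoff Games with a Fixed Number of Random Positions*, arXiv:2611.35463, 2026.
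15. LENSTRA, A. K., LENSTRA, H. W., and LOVÁSZ, L., *Factoring Polynomials with Rational Coefficients*, Mathematische Annalen, Vol. 261, pp. 515–534, 1982.
16. BASU, S., POLLACK, R., and ROY, M. F., *Algorithms in Real Algebraic Geometry*, 2nd Edition, Springer, Berlin, Germany, 2006.
17. BERGMAN, G. M., *The Logarithmic Limit-Set of an Algebraic Variety*, Transactions of the American Mathematical Society, Vol. 157, pp. 459–469, 1971.
18. RADZIK, T., *Fractional Combinatorial Optimization*, Handbook of Combinatorial Optimization, Edited by D. Z. Du and P. M. Pardalos, Kluwer, Boston, Massachusetts, Vol. 1, pp. 429–478, 1998.
19. FRANK, A., and TARDOS, É., *An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization*, Combinatorica, Vol. 7, pp. 49–65, 1987.
20. *Explicit Strongly Polynomial Bounds for Mean-Payoff and Parity Games*, arXiv:2612.09645, 2026.
21. CHUBANOV, S., *A Polynomial Projection Algorithm for Linear Feasibility Problems*, Mathematical Programming, Vol. 153, pp. 687–713, 2015.
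22. TUCKER, A. W., *Dual Systems of Homogeneous Linear Relations*, Linear Inequalities and Related Systems, Edited by H. W. Kuhn and A. W. Tucker, Princeton University Press, Princeton, New Jersey, pp. 3–18, 1956.
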